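# Convergence of Primal-Dual Subgradient Methods via One Lemma Used Twice: A Short Proof for the Lagrangian View of GAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Ge (2018) derive the convergence of GAN training in function space from a general theorem: for a strictly concave objective, two primal-dual subgradient algorithms converge to a saddle point of the Lagrangian. We give a short, self-contained proof of this theorem. For simultaneous updates, it consists of the usual one-step inequality and one elementary lemma, applied first to the primal iterates and then to the dual iterates. It covers every square-summable, non-summable step size, and needs neither smoothness nor compactness of the set of saddle points. It also closes a gap in the original argument. The GAN theorem follows, including the case in which some points have zero data probability.

## 1 Introduction

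A generative adversarial network (GAN) fits a data distribution $p_d$ by letting a generator $G$ play against a discriminator $D$ (Goodfellow et al., 2014). With $p_g$ the distribution of the generator's output, the game is

$$\min_G\max_D\ \mathsf E_{\xi\sim p_d}\log D(\xi)+\mathsf E_{\xi\sim p_g}\log(1-D(\xi)).\tag{1}$$

Chen et al. (2018) observed that, up to a constant, the payoff is the Lagrangian of a convex program with primal variable $D$ and multiplier $p_g$. Their Theorem 1 states that primal-dual subgradient methods converge when the objective is strictly concave. Their Theorem 2 applies this to obtain $p_g\to p_d$.

These methods go back to Arrow et al. (1958). Averages of the iterates were analyzed by Nemirovski and Yudin (1978) and by Nedić and Ozdaglar (2009). Convergence of the iterates themselves, under stability assumptions on the saddle set, was studied by Gol'shtein (1972) and Maistrovskii (1977). We know these last two papers only through later accounts and have not compared their proofs with ours. We claim no novelty for the convergence statement.

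The difficult part is the convergence of the multipliers, since the Lagrangian has no curvature in them. The proof of Chen et al. (2018) passes over this point (see Section 3.2). In continuous time it is settled by invariance arguments: on a limiting trajectory the primal variable is at rest, and this forces the multiplier to be optimal (Feijer and Paganini, 2010; Cherukuri et al., 2016; Goebel, 2017; Holding and Lestas, 2017). You et al. (2024) describe this mechanism as observability, and theirs is the argument closest in spirit to ours. It assumes Lipschitz gradients and polyhedral domains. It relies on well-posedness of the projected flow, invariance of limit sets, and an invariance principle for discontinuous systems. Any proof along these lines also needs a passage from the flow to the discrete iteration.

In this paper, we obtain the same mechanism directly from the iterates. Their distance to a saddle point $(x^*,\mu)$ converges. *Once the primal iterates converge, the distance to $(x,\mu)$ converges for every $x$, optimal or not.* The lemma that gave primal convergence can therefore be used again, and this time it gives dual convergence. The contributions are:

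- A proof for the primal-dual-driven algorithm from one inequality and one lemma. It uses no flow, invariance principle or averaging, and does not track the nearest saddle point.
- A direct proof for the dual-driven algorithm, for which Chen et al. refer to a textbook. It includes the one-step delay present in their update rule.
- A derivation of the GAN theorem that proves the required bound on the subgradients and allows $p_d$ to vanish at some points.

The individual tools are classical. The one-step inequality appears in Nedić and Ozdaglar (2009). The lemma is a discrete form of Barbalat's lemma; versions for nonnegative terms appear in Alber et al. (1998) and Li and Milzarek (2022). Passing from one cluster point to the whole sequence is the Fejér–Opial argument (Opial, 1967). All three are proved below.

## 2 Primal-Dual Subgradient Methods and Their Convergence

Let $X\subseteq\mathbb R^k$ be closed and convex. Let $f_0,\dots,f_\ell$ be concave and continuous on $X$. Continuity is automatic if they are concave on all of $\mathbb R^k$, as in Chen et al. (2018). Write $F=(f_1,\dots,f_\ell)$ and consider

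$$\text{maximize } f_0(x)\quad\text{subject to } F(x)\ge0,\ x\in X.\tag{2}$$

Its Lagrangian is $L(x,\lambda)=f_0(x)+\langle\lambda,F(x)\rangle$, for $\lambda\in\mathbb R_+^\ell$.

Starting from $x_0\in X$ and $\lambda_0\ge0$, the two algorithms are

$$x_{t+1}=\begin{cases}\text{a maximizer of }L(\cdot,\lambda_t)\text{ over }X&\text{(dual-driven)},\\ \mathcal P_X[x_t+\alpha_tg_t]&\text{(primal-dual-driven)},\end{cases}\tag{3}$$

$$\lambda_{t+1}=[\lambda_t-\alpha_tF(x_t)]_+.\tag{4}$$

Here $\mathcal P_X$ is the Euclidean projection, and $g_t$ is any subgradient of the concave function $L(\cdot,\lambda_t)$ at $x_t$. That is, $L(x,\lambda_t)\le L(x_t,\lambda_t)+\langle g_t,x-x_t\rangle$ for all $x\in X$. The step sizes satisfy

$$\alpha_t>0,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.\tag{5}$$

An example is $\alpha_t=1/(t+1)$.

We say that the *subgradients are bounded* if there is $M>0$ with $\|g_t\|^2+\|F(x_t)\|^2\le M^2$ for all $t$. For the dual-driven algorithm we require only $\|F(x_t)\|\le M$. A *saddle point* is a pair $(x^*,\mu)\in X\times\mathbb R_+^\ell$ with $L(x,\mu)\le L(x^*,\mu)\le L(x^*,\lambda)$ for all $x\in X$ and $\lambda\ge0$.

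**Theorem 1.** *Suppose that $L$ has a saddle point and that $f_0$ is strictly concave on $X$. Run either algorithm with any step sizes satisfying (5), and suppose that the subgradients are bounded. Then $(x_t,\lambda_t)$ converges to a saddle point $(x^*,\lambda^*)$. In particular, $x^*$ is the solution of (2), and $L(x^*,\lambda^*)=\max_{x\in X}L(x,\lambda^*)$.*

**Proof.** The proof is given in the Appendix.

This contains Theorem 1 of Chen et al. (2018), which also assumes a compact saddle set and asserts convergence only for some step size. Three of our conventions are implicit there: a saddle point exists, $X$ is closed so that $\mathcal P_X$ is defined, and the maximizers in (3) exist when the dual-driven algorithm is run.

## 3 Convergence of GAN Training in Function Space

### 3.1 The GAN Lagrangian

Following Chen et al. (2018), let the samples lie in a finite set $\{\xi_1,\dots,\xi_n\}$ and write $D_i=D(\xi_i)$. Fix $0<\epsilon<1/2$ and put

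$$L(D,p_g)=\sum_{i=1}^np_d(\xi_i)\log D_i+\sum_{i=1}^np_g(\xi_i)\log\big(2(1-D_i)\big),\qquad D\in[\epsilon,1-\epsilon]^n.\tag{6}$$

The networks are assumed to have enough capacity to carry out (3) and (4) exactly with $(x,\lambda)=(D,p_g)$.

**Theorem 2.** *For the Lagrangian (6), either algorithm with any step sizes satisfying (5) gives $p_g\to p_d$.*

**Proof.** Both algorithms act on each coordinate separately. Fix $i$, put $p=p_d(\xi_i)$, and consider

$$L(x,\lambda)=p\log x+\lambda\log(2(1-x)),\qquad X=[\epsilon,1-\epsilon].$$

The pair $(1/2,p)$ is a saddle point, because

$$L(x,p)=p\log(2x(1-x))\le p\log\tfrac12=L(\tfrac12,\lambda).$$

We first bound the subgradients. The function $F$ is bounded on $X$, which is enough for the dual-driven algorithm. For the other algorithm, put $w_t=1+(x_t-\frac12)^2+(\lambda_t-p)^2$. Since $|g_t|\le(p+\lambda_t)/\epsilon$, there is a constant $C$ with $g_t^2+F(x_t)^2\le Cw_t$. Inequality (9) of the Appendix, taken at the saddle point, gives $w_{t+1}\le(1+C\alpha_t^2)w_t$. By (5), $w_t$ is bounded, and hence so are the subgradients.

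If $p>0$, Theorem 1 gives $(x_t,\lambda_t)\to(1/2,\lambda^*)$, where the interior point $1/2$ maximizes $L(\cdot,\lambda^*)$. The derivative there is $2p-2\lambda^*$, so $\lambda^*=p$.

If $p=0$, the objective is not strictly concave, and we use two steps of the Appendix that do not need strictness. Now $L(x,0)=0$ for all $x$, and $L(\epsilon,\lambda)=c\lambda$ with $c=\log(2(1-\epsilon))>0$. So the set $\Lambda$ defined there is $\{0\}$, and for the dual-driven algorithm the argument following (11) gives $\lambda_t\to0$. For the primal-dual-driven algorithm, (10) with $x=\epsilon$ and $\mu=0$ reads

$$2c\,\alpha_t\lambda_t\le E_t(\epsilon)-E_{t+1}(\epsilon).$$

Thus $E_t(\epsilon)$ is nonincreasing and converges. By Lemma 1, the only cluster point of the bounded sequence $\lambda_t\ge0$ is $0$. ∎

### 3.2 Why the multipliers need their own argument

Write $z_t=(x_t,\lambda_t)$, and let $T_t=(g_t,-F(x_t))$ be the update direction. The appendix of Chen et al. (2018) infers from continuity that $\langle T_t,z_t-z^*\rangle<-\delta<0$ while $z_t$ stays outside a neighborhood of the saddle set, where $z^*$ is the nearest saddle point. The smallest GAN shows that continuity gives no such bound.

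**Claim 1.** *Take $n=1$ and $p_d=1$ in (6), so that the only saddle point is $z^*=(1/2,1)$. At every point $z=(1/2,\lambda)$, the update direction is orthogonal to $z-z^*$.*

**Proof.** The direction is $(2-2\lambda,0)$, and $z-z^*=(0,\lambda-1)$. ∎

At these points the distance to $z^*$ does not detect a wrong multiplier, to first order. A wrong multiplier does push the primal variable towards some other point $x$, and the distance to $(x,1)$ detects that push. This is why our proof measures distances to points that are not saddle points.

## 4 Conclusion

Primal and dual convergence of the simultaneous subgradient method follow from the same inequality and the same lemma. Testing the inequality at the optimal $x^*$ identifies the primal limit. Testing it at every other $x$ then identifies the dual limit. With a direct treatment of the dual-driven method, this proves both convergence theorems of Chen et al. (2018).

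## 5 Appendix: Proof of Theorem 1

Fix a saddle point, with primal part $x^*$ and value $v$. The set

$$\Lambda=\{\mu\ge0:\ L(x,\mu)\le v\text{ for all }x\in X\}$$

is nonempty, and

$$L(x,\mu)\le v\le L(x^*,\lambda)\qquad(x\in X,\ \mu\in\Lambda,\ \lambda\ge0).\tag{7}$$

Hence $(x^*,\mu)$ is a saddle point for every $\mu\in\Lambda$. Strict concavity of $L(\cdot,\mu)$ gives

$$L(x,\mu)<v\qquad(x\in X\setminus\{x^*\},\ \mu\in\Lambda).\tag{8}$$

The right half of (7) forces $F(x^*)\ge0$ and $f_0(x^*)\ge v$. Any other feasible $x$ has $f_0(x)\le L(x,\mu)<v$, so $x^*$ is the solution of (2). It remains to show that $x_t\to x^*$ and that $\lambda_t$ converges to a point of $\Lambda$.

### 5.1 The primal-dual-driven algorithm

**Lemma 1.** *Let $h$ be continuous on a closed set $U\subseteq\mathbb R^m$, and let $u_t\in U$ satisfy $\|u_{t+1}-u_t\|\le M\alpha_t$. Suppose that $\alpha_th(u_t)\le E_t-E_{t+1}$ for all $t$, where $E_t$ is a convergent real sequence. Then $h\le0$ at every cluster point of $(u_t)$.*

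**Proof.** Otherwise there are a cluster point $u$ and numbers $c,r>0$ with $h\ge c$ within distance $2r$ of $u$. Take any $s$ with $\|u_s-u\|\le r$, and let $n\ge s$ be the first index with $\alpha_s+\dots+\alpha_n\ge r/M$. Then $u_s,\dots,u_n$ all lie within $2r$ of $u$, so $E_s-E_{n+1}\ge cr/M$. Since $s$ can be arbitrarily large, $E_t$ does not converge. ∎

The update projects $z_t+\alpha_tT_t$ onto $X\times\mathbb R_+^\ell$, where $z_t=(x_t,\lambda_t)$ and $T_t=(g_t,-F(x_t))$. For $z=(x,\mu)$ in this set, the subgradient inequality and the definition of $L$ give

$$\langle T_t,z-z_t\rangle\ge\big[L(x,\lambda_t)-L(x_t,\lambda_t)\big]+\big[L(x_t,\lambda_t)-L(x_t,\mu)\big].$$

Projection is nonexpansive, so

$$\|z_{t+1}-z\|^2\le\|z_t-z\|^2-2\alpha_t\big[L(x,\lambda_t)-L(x_t,\mu)\big]+\alpha_t^2\|T_t\|^2.\tag{9}$$

Now use $\|T_t\|\le M$. By nonexpansiveness, both $x_t$ and $\lambda_t$ move by at most $M\alpha_t$ at step $t$. Fix any $\mu\in\Lambda$, and for $x\in X$ put

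$$E_t(x)=\|x_t-x\|^2+\|\lambda_t-\mu\|^2+M^2\sum_{s\ge t}\alpha_s^2.$$

Then (9) gives

$$2\alpha_t\big[v-L(x_t,\mu)\big]+2\alpha_t\big[L(x,\lambda_t)-v\big]\le E_t(x)-E_{t+1}(x).\tag{10}$$

*Primal convergence.* Take $x=x^*$. Both brackets in (10) are nonnegative by (7). So $E_t(x^*)$ is nonincreasing and converges, and the iterates are bounded. Drop the second bracket and apply Lemma 1 to $u_t=x_t$. Every cluster point $\hat x$ satisfies $L(\hat x,\mu)\ge v$, and so equals $x^*$ by (8). Thus $x_t\to x^*$.

*Dual convergence.* Since $E_t(x^*)$ and $x_t$ converge, so does $\|\lambda_t-\mu\|$. Therefore **$E_t(x)$ converges for every $x\in X$**. Let $\lambda^*$ be a cluster point of $(\lambda_t)$. Drop the first bracket in (10) and apply Lemma 1 to $u_t=\lambda_t$. This gives $L(x,\lambda^*)\le v$ for every $x\in X$, that is, $\lambda^*\in\Lambda$. As $\mu\in\Lambda$ was arbitrary, $\|\lambda_t-\lambda^*\|$ converges. It tends to $0$ along a subsequence, so $\lambda_t\to\lambda^*$. ∎

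### 5.2 The dual-driven algorithm

*Dual convergence.* This is the classical subgradient argument with one extra term for the delay. It does not use (8). For $t\ge1$, the point $x_t$ maximizes $L(\cdot,\lambda_{t-1})$, so

$$q_t:=L(x_t,\lambda_{t-1})-v\ge L(x^*,\lambda_{t-1})-v\ge0.$$

Let $\mu\in\Lambda$. Since $\|\lambda_t-\lambda_{t-1}\|\le M\alpha_{t-1}$,

$$\langle F(x_t),\lambda_t-\mu\rangle=L(x_t,\lambda_{t-1})-L(x_t,\mu)+\langle F(x_t),\lambda_t-\lambda_{t-1}\rangle\ge q_t-M^2\alpha_{t-1}.$$

Nonexpansiveness of the projection in (4) now gives

$$\|\lambda_{t+1}-\mu\|^2\le\|\lambda_t-\mu\|^2-2\alpha_tq_t+e_t,\qquad e_t=M^2(\alpha_t^2+2\alpha_t\alpha_{t-1}).\tag{11}$$

By (5), $\sum_te_t<\infty$. The nonnegative sequence $\|\lambda_t-\mu\|^2+\sum_{s\ge t}e_s$ drops by at least $2\alpha_tq_t$ at step $t$. Hence $\|\lambda_t-\mu\|$ converges and $\sum_t\alpha_tq_t<\infty$.

Since $\sum_t\alpha_t=\infty$, there is a subsequence along which $q_t\to0$ and $\lambda_{t-1}$ tends to some $\lambda^*$. Passing to the limit in $L(x,\lambda_{t-1})\le v+q_t$, for each $x\in X$, shows that $\lambda^*\in\Lambda$. Taking $\mu=\lambda^*$ gives $\lambda_t\to\lambda^*$.

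*Primal convergence.* Suppose that $\|x_t-x^*\|\ge r>0$ for infinitely many $t$. For these $t$, let $y_t$ be the point of the segment $[x^*,x_t]$ at distance $r$ from $x^*$. The concave function $L(\cdot,\lambda_{t-1})$ is at least $v$ at both ends of the segment, so $L(y_t,\lambda_{t-1})\ge v$. A cluster point $y\in X$ of $(y_t)$ then has $\|y-x^*\|=r$ and $L(y,\lambda^*)\ge v$, contradicting (8). Thus $x_t\to x^*$. ∎
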